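\documentclass{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\post}{\mathbb E_{\theta\sim\hat\rho_\lambda}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\begin{frontmatter}
\title{Exact minimax PAC-Bayesian bounds for fully connected networks with Gaussian priors and any non-affine Lipschitz activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Known risk bounds for fully connected networks with Gaussian priors lose logarithmic factors. They also either require a special activation or contain an approximation error that is left unevaluated. We prove that the Gibbs posterior attains the minimax rate $n^{-2\beta/(2\beta+d)}$, with no logarithmic factor, for bounded functions in a ball of $B^\beta_{p,q}$ whenever $\beta>d(1/p-1/2)_+$. The activation may be any Lipschitz function that is not affine. The weights may be standard Gaussian or have variance inversely proportional to the width. The price of overparameterization is nearly linear in the width, although the number of parameters is quadratic in it. Lower bounds show that this price cannot be removed in general, and that Lipschitz continuity cannot be weakened to H\"older continuity. We also obtain faster rates for classification with the logistic loss.
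\end{abstract}
\end{frontmatter}

\section{Introduction}

The first near-minimax guarantees for deep ReLU networks concerned sparse architectures \cite{SH,Suzuki}. Kohler and Langer \cite{KL} then showed that fully connected networks do as well. Bayesian theory has followed the same path, from spike-and-slab priors \cite{PR,LL} to dense networks with Gaussian weights \cite{KK}.

Mai \cite{Mai} applied PAC-Bayesian methods to a fully connected network with a Lipschitz activation and independent $\mathcal N(0,1)$ parameters. For depth $L\asymp\log n$ and width $D\asymp n^{d/(2(2\beta+d))}$, his Theorem 1 bounds the expected excess risk of the Gibbs posterior by
\begin{equation}\label{eq:mai}
\frac83\min_\theta\,[R(\theta)-R(f_0)]+\mathcal C\,n^{-\frac{2\beta}{2\beta+d}}(\log n)^3 .
\end{equation}
To deduce a rate over a Besov space, he assumes that the first term vanishes. This leaves open which activations achieve the rate, whether the logarithm is needed, and how closely the architecture and prior must be tuned.

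We address all three questions. Let the activation be any non-affine Lipschitz function, and let the weights after the first layer have variance $\tau^2\le1$. For every $\gamma\in(0,1)$, every width, and every depth above a constant, we bound the excess risk over a Besov ball by a constant times
\begin{equation}\label{eq:psi}
\psi_n:=n^{-\frac{2\beta}{2\beta+d}}+(D^2\log D)^{-\frac{2\beta}{d}}+\frac{L^2D^\gamma(D+\tau^{-2})}{n}.
\end{equation}
With the architecture, prior and temperature used for \eqref{eq:mai}, this is of order $n^{-2\beta/(2\beta+d)}$. It keeps that order when the width is almost squared, and under the usual scaling $\tau^2\asymp1/D$ \cite{Neal}.

\textit{More on related works and our contributions}:
For dense Gaussian networks, Kong and Kim \cite{KK} prove posterior contraction over H\"older balls with the leaky ReLU, up to a power of $\log n$. Nguyen, Westerhout and Arbel \cite{NWA} reach $(\log n/n)^{2\beta/(2\beta+d)}$ for $\beta\le1$ with shallow ReLU networks of random width. They raise the removal of the logarithm and the extension to deep networks as further problems. Overparameterized ReLU networks are treated in \cite{CE,ACE}, where near-minimax adaptation comes from heavy-tailed priors.

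Rates without logarithms are known for least squares. With the ReLU they were obtained by Ou and B\"olcskei \cite{OB} for univariate Lipschitz functions and by Nagler \cite{Nagler} for all H\"older balls. The paper \cite{LSYZ} obtains such rates with a purpose-built activation. Results for families of activations \cite{OK,ZLZ,LWWZ} assume additional structure, such as smoothness, a kink, or a prescribed shape at infinity. Our activation may have none of these. To our knowledge, the exact rate under a Gaussian prior has not appeared in the literature even for tanh or GELU.

The proof has three main parts. We emulate a ReLU by digitizing its input with a distorted converter and then inverting the distortion with copies of that converter. We store $N$ bits in $O(N/\log N)$ very small weights. Finally, we place the resulting network inside a much wider Gaussian one by constraining only sums of weights. We borrow bit extraction from \cite{BMM,Yarotsky}, random sampling of units from \cite{Barron}, and multiscale coding of Besov functions from \cite{BM,Siegel}. Other sources are credited where they are used.

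\paragraph{Structure of the paper}
Section \ref{sec:not} defines the networks and the prior. Section \ref{sec:reg} gives the upper and lower bounds for regression, and Section \ref{sec:cla} treats classification. The proofs are in \ref{sec:proof}.

\section{Notations and definitions}\label{sec:not}
\subsection{Notations}

Put $u_+=\max(u,0)$ and $[u]_F=\max(-F,\min(u,F))$. We write $\|\cdot\|_p$ for the Lebesgue (quasi-)norms on $[0,1]^d$, and $\|\cdot\|_X$ for the norm of $L^2(P_X)$, where $P_X$ is the design distribution.

Let $\omega(f,t)_p=\sup_{\|h\|_2\le t}\|\Delta_h^{\lfloor\beta\rfloor+1}f\|_p$, where the finite difference is set to zero if one of its arguments leaves the cube. For $0<p,q\le\infty$, with the usual change when $q=\infty$,
\[
\|f\|_{B^\beta_{p,q}}=\|f\|_p+\Big(\int_0^\infty\big(t^{-\beta}\omega(f,t)_p\big)^q\frac{dt}t\Big)^{1/q}.
\]
We fix $B,F\ge1$ and $\beta>d(1/p-1/2)_+$, and set
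\[
\cB=\{f:\|f\|_{B^\beta_{p,q}}\le B\},\qquad \cB_F=\{f\in\cB:\|f\|_\infty\le F\},\qquad N_n=n^{\frac d{2\beta+d}} .
\]

\subsection{Fully connected deep neural networks}

A $\phi$-network with $L$ hidden layers is given by $x^{(0)}=x$ and
\[
x^{(\ell)}=\phi(W_\ell x^{(\ell-1)}+b_\ell)\quad(1\le\ell\le L),\qquad g_\theta(x)=W_{L+1}x^{(L)}+b_{L+1}.
\]
In the statistical model every hidden layer has $D$ units, and the predictor is $f_\theta=[g_\theta]_F$. Clipping enforces the boundedness of predictors that is assumed in \cite{Mai}. We put no bound on the parameters.

Under the prior $\Pi=\Pi_{L,D,\tau}$ all parameters are independent. The biases and the entries of $W_1$ are $\mathcal N(0,1)$. The entries of $W_2,\dots,W_{L+1}$ are $\mathcal N(0,\tau^2)$, where $0<\tau\le1$. The choice $\tau=1$ gives the standard Gaussian prior.

\begin{assume}\label{as:act}
The activation $\phi:\R\to\R$ is Lipschitz and not affine.
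\end{assume}

\section{Nonparametric regression}\label{sec:reg}
\subsection{Problem setting}

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ and $Y=f_0(X)+\xi$.

\begin{assume}\label{as:des}
$P_X$ has a density bounded by $B$, and $\|f_0\|_\infty\le F$.
\end{assume}
\begin{assume}\label{as:noise}
$\E(\xi\mid X)=0$, and there are $\sigma,\varsigma>0$ such that $\E(|\xi|^k\mid X)\le\frac{k!}2\sigma^2\varsigma^{k-2}$ for all integers $k\ge2$.
\end{assume}

Let $R(\theta)=\E(Y-f_\theta(X))^2$, and let $r_n(\theta)$ be its empirical version. The excess risk is $\cE(\theta)=R(\theta)-R(f_0)=\|f_\theta-f_0\|_X^2$. The Gibbs posterior is
\begin{equation}\label{eq:gibbs}
\hat\rho_\lambda(d\theta)\propto e^{-\lambda r_n(\theta)}\,\Pi(d\theta).
\end{equation}
In this section we use the temperature of \cite{Mai},
\[
\lambda=\frac n{16[F^2+\sigma^2+F(\varsigma\vee2F)]}.
\]

\subsection{Minimax-optimal excess risk bound in the Besov space}

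\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:act}--\ref{as:noise} hold, let $\gamma\in(0,1)$, and define $\psi_n$ by \eqref{eq:psi}. There are $L_0$ and $\mathcal C$, depending only on $\phi,\beta,p,q,d,B,F,\gamma,\sigma,\varsigma$, such that for all $n\ge1$, $L\ge L_0$, $D\ge2$ and $0<\tau\le1$,
\[
\E\,\post[R(\theta)]-R(f_0)\le2\inf_{f\in\cB}\|f-f_0\|_X^2+\mathcal C\psi_n .
\]
Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\post[R(\theta)]-R(f_0)\le2\inf_{f\in\cB}\|f-f_0\|_X^2+\mathcal C\psi_n+\mathcal C\,\frac{\log(2/\delta)}n .
\]
\end{theorem}

The infimum is over the Besov ball, whereas that in \eqref{eq:mai} is over networks. It therefore vanishes for every $f_0\in\cB_F$.

\begin{corollary}\label{cor:main}
Under the same assumptions,
\[
\sup_{f_0\in\cB_F}\E\,\post[\cE(\theta)]=O\big(n^{-\frac{2\beta}{2\beta+d}}\big)
\]
in each of the following cases.
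\begin{enumerate}
\item[(i)] $L\ge L_0$, $D\gtrsim\sqrt{N_n/\log n}$ and $L^2(D+\tau^{-2})\lesssim N_n^{1-\gamma}$.
\item[(ii)] $L\asymp\log n$, $D\asymp n^{d/(2(2\beta_0+d))}$ and $D^{-1}\lesssim\tau^2\le1$, where $0<\beta_0\le\beta<2\beta_0+d/2$.
\item[(iii)] The prior is the mixture $\sum_{L,D\ge1}2^{-L-D}\Pi_{L,D,\tau}$, with $\tau=1$ or $\tau^2=1/D$.
\end{enumerate}
\end{corollary}

\begin{remark}
This rate is minimax for uniform design and Gaussian noise \cite{Stone,DJ,Suzuki}. Case (ii) with $\beta_0=\beta$ and $\tau=1$ removes both the approximation term and the factor $(\log n)^3$ from \eqref{eq:mai}. The same fixed network also adapts to an interval of smoothness levels. In case (i) the number of parameters can exceed $n$ if $\beta<d/2$. The prior in (iii) depends on none of $n,\beta,p,q,B$.
\end{remark}

\begin{remark}
Proposition 1 of \cite{Mai} uses a deeper and narrower architecture to reduce the second term of \eqref{eq:mai} to $(\log n/n)^{2\beta/(2\beta+d)}$. Our rate is smaller, but that architecture is not covered by Corollary \ref{cor:main}.
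\end{remark}

The theorem rests on the following prior mass bound.

\begin{prop}\label{prop:mass}
Let Assumption \ref{as:act} hold, let $P_X$ have a density bounded by $B$, and let $\gamma\in(0,1)$. There are $L_0,D_0,C$, depending only on $\phi,\beta,p,q,d,B,F,\gamma$, such that for $L\ge L_0$, $D\ge D_0$, $0<\tau\le1$, $D\le N\le D^2\log D$ and $f\in\cB$,
\[
-\log\Pi\big(\|f_\theta-[f]_F\|_X\le CN^{-\beta/d}\big)\le CN+CL^2D^\gamma(D+\tau^{-2}).
\]
\end{prop}

\subsection{Lower bounds}

The next result shows that a term of order $D/n$ is needed in $\psi_n$, whatever the activation.

\begin{prop}\label{prop:width}
Let Assumptions \ref{as:act} and \ref{as:noise} hold. Let $d=1$, $\beta<1/2$ and $\tau^2=1/D$, let $X$ be uniform, and fix $L$. There is $c>0$ such that, for all large $n$ and all $D\ge\sqrt n$,
\[
\sup_{f_0\in\cB_F}\E\,\post[\cE(\theta)]\ge c\min(D/n,\,n^{-\beta}).
\]
\end{prop}

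Here $n^{-\beta}$ is of larger order than the minimax rate $N_n/n$. In this setting, and for fixed $L\ge L_0$, the minimax rate is thus attained for $\sqrt{N_n}\le D\le N_n^{1-\gamma}$ and lost when $D/N_n\to\infty$.

Affine activations must be excluded. They make $f_\theta$ monotone in $x_1$, which keeps it at a positive $L^2$ distance from a small multiple of $\cos(2\pi x_1)$. H\"older continuity is not enough either.

\begin{prop}\label{prop:holder}
For each $\alpha\in(0,1)$ there is a bounded, nondecreasing, nonconstant $\alpha$-H\"older activation with the following property. For $f_0(x)=c_0x_1$ and all $L,D,\theta$,
\[
\|f_\theta-f_0\|_2^2\ge c_\alpha c_0^2D^{-2/(1-\alpha)},
\]
where $c_\alpha>0$. If $\beta>d/(1-\alpha)$, no width $D\le N_n$ therefore gives the minimax rate.
\end{prop}

\section{Results for binary classification}\label{sec:cla}
\subsection{Setting}

Now $Y\in\{-1,1\}$ and $\mathbb P(Y=1\mid X=x)=\eta(x)=(1+e^{-f_0(x)})^{-1}$. We define $R$, $r_n$ and $\cE$ from the loss $\log(1+e^{-yu})$, and use \eqref{eq:gibbs} with $\lambda=ne^{-F}/32$.

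\subsection{Excess risk bounds for cross-entropy loss}

\begin{theorem}\label{thm:cla}
Let Assumptions \ref{as:act} and \ref{as:des} hold, let $f_0\in\cB_F$, and let $\gamma\in(0,1)$. There are $L_0$ and $\mathcal C$, depending only on $\phi,\beta,p,q,d,B,F,\gamma$, such that for all $n\ge1$, $L\ge L_0$, $D\ge2$ and $0<\tau\le1$,
\[
\E\,\post[\cE(\theta)]\le\mathcal C\psi_n .
\]
With probability at least $1-\delta$, we have $\post[\cE(\theta)]\le\mathcal C\psi_n+\mathcal C\log(2/\delta)/n$.
\end{theorem}

\subsection{Misclassification excess risk bounds}

Let $R_{0/1}(\theta)$ be the error probability of the classifier $\mathrm{sign}(f_\theta)$, and let $R_{0/1}^*$ be the Bayes risk.

\begin{corollary}\label{cor:cla}
Suppose in addition that $\mathbb P(|\eta(X)-1/2|\le h)\le C_{\rm mg}h$ for all $h>0$. Then, with $\mathcal C$ also depending on $C_{\rm mg}$,
\[
\E\,\post[R_{0/1}(\theta)]-R^*_{0/1}\le\mathcal C\psi_n^{2/3}.
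\]
\end{corollary}

\begin{remark}
For the architectures of Corollary \ref{cor:main}(i), the two rates are $n^{-2\beta/(2\beta+d)}$ and $n^{-4\beta/(3(2\beta+d))}$. The corresponding rates in \cite{Mai} are $(\log n/n)^{\beta/(\beta+d)}$ and $(\log n/n)^{\beta/(2\beta+d)}$. Our gain uses the bound on $f_0$. The lower bound $n^{-\beta/(\beta+d)}$ of \cite{ZSZ} allows $\eta$ to approach $0$ and $1$, so it does not apply here. We do not claim that Corollary \ref{cor:cla} is optimal.
\end{remark}

\section{Conclusion}

Among Lipschitz activations, exactly the non-affine ones let a fully connected Gaussian network attain the minimax rate over Besov balls. No logarithm is lost, and the width and prior variance may range over polynomially large intervals. Our results concern the tempered posterior \eqref{eq:gibbs}. They do not address the cost of sampling from it, and the depth $L_0$ given by the proof is large. We also leave open the largest admissible width outside the setting of Proposition \ref{prop:width}.

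\appendix
\section{Proof}\label{sec:proof}

The \emph{size} of a network is the maximum of its layer widths and the absolute values of its parameters. When networks are composed, consecutive affine maps are merged. Constants $c,C>0$ may change from line to line.

\subsection{Auxiliary lemmas}

The first lemma is a standard PAC-Bayesian argument \cite{Catoni,Alquier}. Let $Z_\theta$ be the loss of $f_\theta$ minus the loss of $f_0$ at one observation, and put $t=\lambda/n$.

\begin{lemma}\label{lem:pac}
In the settings of Sections \ref{sec:reg} and \ref{sec:cla},
\begin{equation}\label{eq:mgf}
\E e^{\pm tZ_\theta}\le\exp\{(\pm1+\tfrac14)t\cE(\theta)\}.
\end{equation}
For any prior, if $\cE\le\varepsilon$ on a set $\Theta_0$ of positive mass, then
\[
\E\,\post[\cE(\theta)]\le\frac53\varepsilon+\frac4{3\lambda}\log\frac1{\Pi(\Theta_0)} .
\]
The right side plus $\frac8{3\lambda}\log\frac2\delta$ bounds $\post[\cE(\theta)]$ with probability at least $1-\delta$.
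\end{lemma}

\begin{proof}
Put $\Delta=f_\theta(X)-f_0(X)$, so that $|\Delta|\le2F$. In regression, $Z_\theta=\Delta^2-2\xi\Delta$. Assumption \ref{as:noise} gives $\E(e^{u\xi}\mid X)\le e^{u^2\sigma^2}$ for $|u|\le1/(2\varsigma)$, and this covers $u=\mp2t\Delta$. With $a=4t\sigma^2$ and $v=t\Delta^2$, the choice of $\lambda$ gives $a+3v\le1/4$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E(e^{\pm tZ_\theta}\mid X)\le e^{(\pm1+a)v}\le1+(\pm1+a+2v)v\le1+(\pm1+\tfrac14)v .
\]
Taking expectations proves \eqref{eq:mgf}. In classification, the conditional risk is minimized at $f_0(X)$, and its second derivative on $[-F,F]$ lies in $[e^{-F}/4,1/4]$. Hence
\begin{equation}\label{eq:logit}
e^{-F}\E\Delta^2/8\le\cE(\theta)\le\E\Delta^2/8 .
\end{equation}
As $|Z_\theta|\le|\Delta|\le1/t$, we get $\E e^{\pm tZ_\theta}\le1\pm t\cE(\theta)+8e^Ft^2\cE(\theta)$, which again gives \eqref{eq:mgf}.

Let $S_\theta$ be the sum of $Z_\theta$ over the sample, and let $\Pi_0=\Pi(\cdot\mid\Theta_0)$. By \eqref{eq:mgf}, both
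\[
V_1=\int e^{-tS_\theta+3\lambda\cE(\theta)/4}\,d\Pi\quad\text{and}\quad V_2=\int e^{tS_\theta-5\lambda\varepsilon/4}\,d\Pi_0
\]
have expectation at most one. Jensen's inequality gives
\begin{equation}\label{eq:evid}
\int e^{-tS_\theta}\,d\Pi\ge\Pi(\Theta_0)e^{-5\lambda\varepsilon/4}/V_2,
\end{equation}
and then $\exp(\frac34\lambda\post[\cE(\theta)])\le V_1V_2e^{5\lambda\varepsilon/4}/\Pi(\Theta_0)$. Take logarithms, and use $\E\log V_i\le0$ and $\mathbb P(V_i>2/\delta)\le\delta/2$.
\end{proof}

Fix a bounded Borel version of $\phi'$. By Assumption \ref{as:act} there is $\kappa\in C_c^\infty(\R)$ such that $\Phi=\phi'*\kappa$ is not constant. The function $\Phi$ and all its derivatives are bounded. In particular, $\Phi$ is not a polynomial.

\begin{lemma}\label{lem:one}
Let $K$ be a large enough integer. Let $G\in C^3(\R)$ be supported in $[-8,8]$, with $\sup|G'''|\le K^4$. There are a $\phi$-network $g$ with one hidden layer and size at most $K^{44}$, and a function $\tilde g$, such that on $[-8,8]$
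\[
|g-\tilde g|\le e^{-K^2},\qquad\tilde g(0)=G(0),\qquad\Lip(\tilde g-G)\le K^{-4}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal A\Phi(b)=\int_0^\infty[\Phi(b+u)+\Phi(b-u)-2\Phi(b)]u^{-2}du$. The operator $\mathcal A$ has Fourier symbol $-\pi|\omega|$. It therefore maps the class of functions $\zeta$ with $\hat\zeta\in C_c^\infty(\R\setminus\{0\})$ onto itself. By Fubini's theorem, $\int\Phi\,\mathcal A\zeta=\int\zeta\,\mathcal A\Phi$. If $\mathcal A\Phi$ vanished identically, $\hat\Phi$ would be supported at zero and $\Phi$ would be a polynomial. So we may fix $b$ with $\mathcal A\Phi(b)\ne0$.

A change of variables shows that, for $|z|\le16$ and $T\ge1$,
\[
|z|=\frac1{\mathcal A\Phi(b)}\int_{1/T}^T[\Phi(b+uz)+\Phi(b-uz)-2\Phi(b)]\frac{du}{u^2}+O(1/T).
\]
Insert this into $G'(x)=\frac12\int|x-y|G'''(y)\,dy$. The term $2\Phi(b)$ drops out because $\int G'''=0$. Expand the convolution defining $\Phi$, and take $T=CK^8$. We obtain a signed measure $\nu$ such that
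\[
\Big|G'(x)-\int\phi'(ux+v)\,d\nu(u,v)\Big|\le\tfrac12K^{-4}\qquad(|x|\le8).
\]
Its total variation satisfies $\|\nu\|\le CK^{12}$, and it is supported where $1/T\le|u|\le T$ and $|v|\le CT$. If $\nu=0$, take $g=\tilde g=G(0)$.

Otherwise draw $m=K^{40}$ independent points $(u_i,v_i)$ from $|\nu|/\|\nu\|$, and let $s_i$ be the sign of $\nu$ at these points. Set
\[
g(x)=g_0+\frac{\|\nu\|}m\sum_{i=1}^m\frac{s_i}{u_i}\phi(u_ix+v_i),
\]
with $g_0$ chosen so that $g(0)=G(0)$. Then $|g_0|\le CK^{28}$, and $g$ has size at most $K^{44}$. Let $E=\{x\in[-8,8]:|g'(x)-G'(x)|>K^{-4}\}$. By Hoeffding's inequality and Fubini's theorem, some draw has $|E|\le32e^{-cK^8}$. Define
\[
\tilde g(x)=G(0)+\int_0^x(g'\one_{E^c}+G'\one_E).
\]
Since $|g'-G'|\le CK^{12}$ almost everywhere, all three claims follow.
\end{proof}

\begin{lemma}\label{lem:exact}
Fix an integer $r\ge1$. There are $h_0,C>0$ and points $(u_i,v_i)_{i=0}^r$ with the following property. For each $0<h\le h_0$ there are coefficients $|c_i|\le C$ such that $\Psi_h(s,t)=\sum_{i=0}^rc_i\phi(u_is+v_i+ht)$ satisfies
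\[
\Psi_h(s,1)-\Psi_h(s,0)=h\one\{s=r\}\qquad(s=0,\dots,r).
\]
\end{lemma}

\begin{proof}
Consider the vectors $(\phi'(us+v))_{s=0}^r$, over all $(u,v)$ for which these derivatives exist. Suppose $a$ is orthogonal to all of them. Convolving in $v$ gives $\sum_sa_s\Phi(us+v)=0$ for all $u,v$. Differentiating $k$ times at $u=0$ gives $\Phi^{(k)}(v)\sum_sa_ss^k=0$. No derivative of $\Phi$ vanishes identically, so $a=0$ by the Vandermonde determinant.

We can therefore choose $r+1$ points for which the matrix $(\phi'(u_is+v_i))_{s,i}$ is invertible. The matrices of difference quotients with step $h$ converge to it, so their inverses are uniformly bounded for small $h$.
\end{proof}

In particular, $\chi(s)=[\Psi_{h_0}(s,1)-\Psi_{h_0}(s,0)]/h_0$ uses $2r+2$ units and equals $\one\{s=r\}$ on $\{0,\dots,r\}$.

\subsection{Emulating the ReLU}

Lemma \ref{lem:one} gives an error that is a fixed power of the size. We need an arbitrarily high power. The construction adapts pipelined and successive-approximation analog-to-digital converters.

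\begin{lemma}\label{lem:relu}
For each $A\ge1$ there are $\ell_0$ and $M_0$ with the following property. Let $\ell\ge\ell_0$ and $M\ge M_0$, and let $\mu$ be a probability measure on $[-1,1]$. There is a $\phi$-network $\varrho$ with exactly $\ell$ hidden layers and size at most $M$ such that, outside a set of $\mu$-measure at most $M^{-A}$, we have $|\varrho(x)-x_+|\le M^{-A}$ and all preactivations lie in $[-M,M]$.
\end{lemma}

\begin{proof}
Put $K=\lfloor M^{1/100}\rfloor$, $r=\lceil300A\rceil$ and $\epsilon=K^{-10r}$.

\emph{Step 1: gates.} Fix a smooth odd function $s$ with $\min(2u,1)\le s(u)\le1$ for $u\ge0$. Apply Lemma \ref{lem:one} to $G(t)=s(Kt)\zeta(t)$, where $\zeta$ is a fixed even cutoff equal to one on $[-4,4]$. Set
\[
\mathsf s(t)=\frac{g(t)-g(-t)}{g(1)-g(-1)}.
\]
This odd function is a network of size at most $K^{45}$. The denominator is $2+O(K^{-4})$, and $\Lip(G)=O(K)$. Thus $e=\mathsf s-G$ satisfies $e(0)=e(1)=0$ and
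\[
|e(t)-e(t')|\le K^{-2}|t-t'|+\exp(-K)\qquad(t,t'\in[-4,4]).
\]
It follows that $Kt\le\mathsf s(t)\le2$ for $\epsilon\le t\le1/(2K)$, and that
\[
|\mathsf s(t)-1|\le K^{-2}|t-1|+\exp(-K)\qquad(1/(2K)\le t\le4).
\]
Hence, for every $m\ge20r$, the \emph{gate} $H_m=(1+\mathsf s^{\circ m})/2$ satisfies
\begin{equation}\label{eq:gate}
|H_m(t)-\one\{t>0\}|\le\epsilon\qquad(\epsilon\le|t|\le4).
\end{equation}
Since $m$ is arbitrary, the output of a gate can be carried to any later layer with the same accuracy.

Next apply Lemma \ref{lem:one} to $t\zeta(t)$, and let $\hat J$ and $J$ be the $20r$-fold iterates of the resulting $g$ and $\tilde g$. On $[-2,2]$ we have $J(0)=0$, $\Lip(J-\mathrm{id})\le K^{-3}$ and $|\hat J-J|\le\epsilon$.

\emph{Step 2: a monotone code.} For $u\in[0,1)$ define
\[
U(u)=\tfrac14+\tfrac12\big(KJ(u)-\lfloor Ku\rfloor\big)\in[\tfrac18,\tfrac78],\qquad
T(u)=\sum_{i=1}^rK^{-i}\lfloor KU^{\circ(i-1)}(u)\rfloor .
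\]
On each cell $[j/K,(j+1)/K)$, the map $U$ is increasing with difference quotients in $[K/4,K]$. Two orbits therefore keep their order until their digits first differ, so $T$ is nondecreasing. If all $r$ digits agree, expansion gives
\begin{equation}\label{eq:fibre}
T(u)=T(u')\ \Longrightarrow\ |u-u'|\le(4/K)^r\le K^{-r/2}.
\end{equation}

Let $E$ be the set of $u$ for which some $U^{\circ i}(u)$, $0\le i<r$, is within $K^{-5r}$ of $K^{-1}\Z$. The map $U^{\circ i}$ has at most $K^i$ increasing branches, each with slope at least one. Therefore
\[
|E|\le\sum_{i<r}K^i\cdot2(K+1)K^{-5r}\le K^{1-4r}.
\]

To compute $T$, replace $J$ by $\hat J$ and $\lfloor Ku\rfloor$ by $\sum_{j=1}^{K-1}H_{20r}(u-j/K)$. Suppose the input is within $\epsilon$ of a point $u\notin E$. An error $\epsilon'\in[\epsilon,K^{-8r}]$ at one stage leaves every gate input in the range of \eqref{eq:gate}, with the correct sign. The error at the next stage is then at most $K\epsilon'+K\epsilon\le2K\epsilon'$. Since $(2K)^r\epsilon\le K^{-8r}$, this applies to all $r$ stages. We obtain $T(u)$ within $\epsilon$, as a combination of gates that can be carried forward.

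\emph{Step 3: inverting the code.} Put $T_a(x)=T((x+a)/8)$ and $\mathcal Q=K^{-r}\Z\cap[0,1)$. Call $x$ exceptional if $(x+a)/8\in E$. For $a$ uniform on $[2,3]$, the exceptional set has expected mass at most $16K^{1-3r}\le K^{-r}$ under $\mu+\sum_{q\in\mathcal Q}\delta_q$. Fix $a$ for which the mass is at most $K^{-r}$. Then no point of $\mathcal Q$ is exceptional.

Set $q_0=0$ and, for $1\le i\le r$,
\[
q_i=q_{i-1}+K^{-i}\sum_{j=1}^{K-1}\one\{T_a(q_{i-1}+jK^{-i})\le T_a(x)\}.
\]
By monotonicity, $q_r$ is the largest $q\in\mathcal Q$ with $T_a(q)\le T_a(x)$, or zero if there is none. Hence $q_r\ge x_+-K^{-r}$. If $q_r>x_+$, then $T_a(q_r)=T_a(x)$. By \eqref{eq:fibre}, in all cases $|q_r-x_+|\le8K^{-r/2}$.

Compute each value of $T_a$ by a copy of the network of Step 2. Compute each indicator by a gate applied to $T_a(x)-T_a(q)+K^{-r}/2$. This number has modulus at least $K^{-r}/2$, because $T$ takes values in $K^{-r}\Z$. Each $q_i$ is a combination of indicators whose positive coefficients sum to less than one. By induction, for nonexceptional $x$, every $q_i$ is computed within $\epsilon$. The final error is at most $9K^{-r/2}\le M^{-A}$.

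\emph{Step 4: size.} The depth used so far depends only on $r$. Any larger depth is obtained by prolonging the gates. Each layer contains at most $K^3$ one-layer blocks, each of size at most $K^{45}$. The input of a block is an affine function of the previous block outputs, with coefficients at most $K$. After merging affine maps, the size is at most $K^{100}$. For nonexceptional $x$ all block inputs lie in $[-4,4]$, so the preactivations are bounded by $5K^{45}$.
\end{proof}

\subsection{Coding a Besov function}

For $x\in[0,1)^d$, let $z_j(x)\in\{0,1\}^{jd}$ list the first $j$ binary digits of each coordinate. Let $y_j(x)$ be the coordinatewise fractional part of $2^jx$. For a nonempty set $S\subset\{0,1\}^\nu$ put
\[
\Lambda(S)=\sqrt{|S|}\,\log(e2^\nu/|S|).
\]
The next lemma is a form of the multiscale quantization in \cite{BM,Siegel}.

\begin{lemma}\label{lem:besov}
For $f\in\cB$ and $N\ge2$ there is a function
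\[
\tilde f(x)=\sum_k a_k\,y_{j_k}(x)^{\alpha_k}\,\one\{z_{j_k}(x)\in S_k\}
\]
with $\|f-\tilde f\|_2\le CN^{-\beta/d}$ and $\sum_k\Lambda(S_k)\le C\sqrt N$. The sum has at most $C\log^2N$ terms, with $j_k\le C\log N$, $|a_k|\le N^C$ and $\alpha_k\in\{0,\dots,\lfloor\beta\rfloor\}^d$.
\end{lemma}

\begin{proof}
Decreasing $p$ enlarges $\cB$, so we may assume $p<2$ while keeping $\beta>d(1/p-1/2)$. Whitney's estimate, summed over the dyadic cubes of side $2^{-j}$, gives piecewise polynomials $P_j$ of coordinate degree at most $\lfloor\beta\rfloor$ with $\|f-P_j\|_p\le C\omega(f,2^{-j})_p\le C2^{-j\beta}$; see \cite{DP}. With $P_{-1}=0$, write
\[
(P_j-P_{j-1})(x)=\sum_\alpha c_{j,z_j(x),\alpha}\,y_j(x)^\alpha .
\]
Equivalence of quasi-norms on polynomials gives
\begin{equation}\label{eq:coef}
2^{-jd}\sum_{z,\alpha}|c_{j,z,\alpha}|^p\le C2^{-j\beta p}.
\end{equation}
Thus $\|P_j-P_{j-1}\|_2\le C2^{-j(\beta-d/p+d/2)}$, and $P_j\to f$ in $L^2$.

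Choose $j_0$ with $2^{j_0d}\le N<2^{(j_0+1)d}$, and write $i=j-j_0$. The condition on $\beta$ lets us choose $u>0$ with $d/p-\beta<u<\beta p/(2-p)$. Round each coefficient at level $j$ toward zero to a multiple of $\epsilon_j=2^{-j_0\beta+ui}$. By \eqref{eq:coef}, the squared $L^2$ error at that level is at most
\[
C\min(\epsilon_j^2,\ \epsilon_j^{2-p}2^{-j\beta p})=C2^{-2j_0\beta}\min\big(2^{2ui},\ 2^{-i(\beta p-u(2-p))}\big).
\]
The square roots sum to at most $CN^{-\beta/d}$.

Expand the integers $\lfloor|c_{j,z,\alpha}|/\epsilon_j\rfloor$ in binary. For each $j$, $\alpha$, sign and $h\ge0$, let $S$ be the set of $z$ whose coefficient has that sign and whose digit of weight $2^h$ is one. The rounded series is the sum of the terms $\pm2^h\epsilon_jy_j^\alpha\one\{z_j\in S\}$. By \eqref{eq:coef},
\[
|S|2^{-jd}\le C2^{-p(h+(\beta+u)i)}.
\]
Since $p(\beta+u)>d$ and $i\ge-j_0$, a nonempty $S$ has $j,h\le C\log N$. This gives the bounds on $j_k$, on $a_k$ and on the number of terms.

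For $0<\vartheta<1$ and $0<v\le1$ we have $\sqrt v\log(e/v)\le C_\vartheta v^{\vartheta/2}$. Therefore
\[
\Lambda(S)\le C_\vartheta\sqrt N\,2^{-\vartheta ph/2}\,2^{i(d-\vartheta p(\beta+u))/2}.
\]
Take $\vartheta$ close to one for $i\ge0$ and close to zero for $i<0$. Summing the geometric series completes the proof.
\end{proof}

A \emph{table} with word length $w$ and $2^k$ rows is a map $\{0,1\}^k\to\{0,1\}^w$. We represent sets by tables using universal hashing \cite{CW}.

\begin{lemma}\label{lem:hash}
Let $w\ge1$ be an integer and $\emptyset\ne S\subset\{0,1\}^\nu$. There are at most $6(\nu+1)^2$ tables with word length $w$, each with an address that is an $\mathbb F_2$-linear function of $z\in\{0,1\}^\nu$, such that the following hold.
\begin{enumerate}
\item[(a)] Their row counts $m$ satisfy $\sum\sqrt m\le C(w^{-1/2}\Lambda(S)+(\nu+1)^2)$, with $C$ absolute.
\item[(b)] A ReLU network computes $\one\{z\in S\}$ from $z$ and the words at its addresses. It has two hidden layers, width at most $9w(\nu+1)$ and parameters at most $2^{\nu+1}$.
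\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=|S|$, and let $k\ge0$ be the least integer with $2^k\ge s/w$. Write $z=(z',z'')$ with $z'\in\{0,1\}^k$. Give $z$ the address $z'+Qz''$ modulo two, where $Q$ is a uniformly random binary matrix. Distinct points collide with probability at most $2^{-k}$. By Markov's inequality, for some $Q$ at least half the points of $S$ have an address shared by at most $2w$ points of $S$. Call this subset $S'$.

Given its address, $z$ is determined by $z''$. Read $z''$ as an integer in $[0,wG)$, where $G=\lceil2^\nu/s\rceil$. For each address, list the values $z''$ coming from $S'$ with flag one, and the values $0,G,\dots,(w-1)G$ with flag zero. Sort the list, and pad it to length $3w$ by repeating the last value with flag zero. The first value is zero and all gaps lie in $\{0,\dots,G\}$. The gaps and flags therefore fit in $3(1+\lceil\log_2(G+1)\rceil)$ tables, each with $2^k\le1+2s/w$ rows. The listed values $v_i$ are linear in the stored bits, and
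\[
\one\{z\in S'\}=\sum_{i=1}^{3w}\big(\mathrm{flag}_i-|z''-v_i|\big)_+ .
\]

Repeat with $S\setminus S'$, and add the indicators. There are at most $\nu+1$ rounds, with set sizes $s_l\le2^{-l}s$. Hence
\[
\sum\sqrt m\le C\sum_l\big(1+\sqrt{s_l/w}\big)\log(e2^\nu/s_l)\le C(\nu+1)^2+Cw^{-1/2}\Lambda(S)\sum_l2^{-l/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:mass}}

Throughout, $D$ is large and constants do not depend on $D,N,L,\tau,f$. Put
\[
M=D^{\gamma/14},\qquad r=\lceil28/\gamma\rceil,\qquad D'=D/(16r+16),\qquad\varepsilon=N^{-\beta/d}.
\]
Note that $\log N\asymp\log D$ and $\varepsilon\ge D^{-C}$. Steps 1--4 construct one network that approximates $[f]_F$. Steps 5 and 6 bound the probability of imitating it.

\emph{Step 1: the tables.} Apply Lemma \ref{lem:hash} to the sets of Lemma \ref{lem:besov}, with $w=\lceil A_0\log D\rceil$. We get $O(\log^4D)$ tables. Since $N\ge D$, for large $D$ their row counts satisfy
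\[
\sum\sqrt m\le\Sigma:=C_1\sqrt{N/w},
\]
where $C_1$ does not depend on $A_0$. Since $N\le D^2\log D$, we can fix $A_0$ so that $\Sigma\le D'$.

For a table with $m$ rows, let $m''$ be the largest power of two not exceeding $\min(m,\sqrt m\,D'/\Sigma)$, and let $m'=m/m''$. Then $m'\le1+2\sqrt m\,\Sigma/D'$, so
\begin{equation}\label{eq:widths}
\sum m''\le D',\qquad\sum m'\le C\log^4D+2\Sigma^2/D'.
\end{equation}
Split the address into two bit strings $(a,b)$ taking $m'$ and $m''$ values. Cut each string into $r$ blocks, possibly empty, of nearly equal length. As $m',m''\le D$, each block takes at most $2\sqrt M$ values. Let $s(a,a')$ be the number of blocks on which $a$ and $a'$ agree. For fixed $a'$, it is a sum of $r$ \emph{block indicators}, each recording that one block of $a$ has a specified value. Define $s(b,b')$ in the same way.

\emph{Step 2: two $\phi$-layers read the tables.} Splitting an address between two layers is a familiar device in memorization \cite{YSJ}. The fixed point argument below was suggested by results on sums of continua \cite{BJJ}.

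Suppose the block indicators are available. In the first layer, \emph{address units} compute $\chi(s(a,a'))=\one\{a=a'\}$ for every $a'$. Any bit $z$ needed later is carried through a layer as $\chi(rz)$. In the second layer, \emph{storage units} compute
\[
Z=\sum_{b'}\Psi_{1/D}\Big(s(b,b'),\ \sum_{a'}t_{a',b'}\one\{a=a'\}\Big),
\]
where the numbers $t_{a',b'}\in[0,1]$ are still to be chosen. The weights from address units to storage units are $O(1/D)$. All other coefficients in these two layers are $O(1)$.

Fix $a$ and write $t=(t_{a,b'})_{b'}$. The values of $DZ$, indexed by $b$, form a vector $\Gamma(t)\in\R^{m''}$. By Lemma \ref{lem:exact}, changing $t_{a,b'}$ from $0$ to $1$ adds the coordinate vector of $b'$ to $\Gamma(t)$. Thus $\Gamma(t)-t$ extends to a continuous $\Z^{m''}$-periodic map $P$, which is bounded. For any $y\in\R^{m''}$, Brouwer's theorem gives a solution of $t=y-P(t)$. Its fractional part $\{t\}$ satisfies $\Gamma(\{t\})\equiv y$ modulo $\Z^{m''}$.

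We can therefore choose the weights so that, at every address, the fractional part of $DZ$ is exactly the stored word read as a binary fraction. Also $|DZ|\le CD^2$. By \eqref{eq:widths}, all tables together use at most $D/2$ storage units and $k$ address units, where
\begin{equation}\label{eq:k}
k\le\min\Big(\frac D2,\ M+\frac{CN}{D\log D}\Big).
\end{equation}

\emph{Step 3: an encoder and a decoder.} Call a ReLU network \emph{narrow} if its depth is at most $C$, its width at most $\sqrt M(\log D)^C$, and its parameters at most $D^C$.

Let $\nu\le C\log D$ and $D^{-C}\le\Delta\le2^{-\nu}$. A narrow network can return the first $\nu$ binary digits of every $z\in[0,1)$ for which $(z,z+\Delta)$ contains no multiple of $2^{-\nu}$. To see this, suppose that $i$ digits are known, and let $z'\in[0,2^{-i})$ be the remainder. For each multiple $v$ of $2^{-\nu}$,
\[
\one\{z'\ge v\}=\Delta^{-1}\big[(z'-v+\Delta)_+-(z'-v)_+\big].
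\]
The next $l\le\nu-i$ digits are linear in these indicators at $v=j2^{-i-l}$, $0<j<2^l$. Taking up to $\lfloor\frac12\log_2M\rfloor$ digits at a time uses a bounded number of layers.

The \emph{encoder} extracts $\nu=O(\log D)$ digits of each coordinate of $x$. Choose $\nu$ above all the levels $j_k$, and so large that truncating $x$ to $\nu$ digits changes $\tilde f(x)$ by at most $\varepsilon$. With $\Delta=2^{-\nu}\varepsilon^2$, extraction is exact on a set $\cX_0$ with $P_X(\cX_0^c)\le C\varepsilon^2$. Each address bit is a parity, hence a piecewise linear function of a sum of digits with $O(\log D)$ pieces. Each block indicator is a product of bits or their complements. A product of $l$ bits takes one ReLU, namely $(\sum_iz_i-l+1)_+$. So a narrow network outputs the digits of $x$ and all the block indicators.

The \emph{decoder} receives the digits of $x$ and the numbers $Z$. Take an integer $l=O(\log D)$ with $|DZ|<2^l$. The number $(DZ+2^l)/2^{l+1}$ is a multiple of $2^{-(l+1+w)}$, so its digits can be extracted exactly. The last $w$ of them form the stored word. Lemma \ref{lem:hash}(b) then gives all the indicators in $\tilde f$. After truncation of $x$, the function $\tilde f$ is a linear combination of at most $(\log D)^C$ products of bits. Hence a narrow decoder outputs a number $v\in[0,1]$ with $|2Fv-F-[\tilde f(x)]_F|\le\varepsilon$ on $\cX_0$.

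\emph{Step 4: removing the ReLUs.} First rescale the encoder and the decoder. In each, divide all weights by $\zeta$ and the biases of layer $i$ by $\zeta^i$, where $\zeta$ is a large fixed power of $D$. By homogeneity this only rescales the outputs. All parameters, and all preactivations on $\cX_0$, are now at most $1/D$ in modulus. The original outputs lie in $[0,1]$. A bounded number of further ReLU layers, with gains between $1$ and $M$, brings them to half their original values. The remaining factor of two goes into the next affine map.

Joining the encoder, the two $\phi$-layers and the decoder gives a network of bounded depth with parameters at most $M$. Apart from address and storage units, it has at most $M$ units per layer. All ReLU inputs lie in $[-\frac12,\frac12]$ on $\cX_0$.

Replace its ReLUs, one layer at a time from the input, by networks from Lemma \ref{lem:relu}. For each unit, let $\mu$ be the law under $P_X$ of its input in the network modified so far, clipped to $[-1,1]$. Let $\cX$ be $\cX_0$ minus all the resulting exceptional sets, whose total probability is at most $CM^{1-A}$. Each layer of the unmodified network is $D^C$-Lipschitz. By induction, all errors on $\cX$ are at most $D^CM^{-A}$, where $C$ does not depend on $A$. Fix $A$ so large that these errors are below $\min(\frac12,\varepsilon)$ and $M^{1-A}\le\varepsilon^2$. The inputs then stay in $[-1,1]$, as the induction requires.

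Use depth $\ell_0$ for all replacements except those in the first layer. Choose the depth of the latter so that there are exactly $L$ hidden layers. This is possible for all $L\ge L_0$, where $L_0$ is a constant.

We have obtained a $\phi$-network $g^*$. Let $\ell_*$ be its storage layer, and call a unit \emph{ordinary} if it is neither an address unit nor a storage unit. After merging affine maps, the following hold.
\begin{enumerate}
\item[(P1)] $P_X(\cX^c)\le C\varepsilon^2$. On $\cX$, we have $|g^*-[\tilde f]_F|\le2\varepsilon$ and all activations are bounded by $D$.
\item[(P2)] $L-\ell_*\le C$, and each layer has between $1$ and $M^2$ ordinary units.
\item[(P3)] All parameters are bounded by $M^5$. Weights leaving address or storage units are bounded by $M^5/D$.
\end{enumerate}

\emph{Step 5: imitating $g^*$ at width $D$.} In each layer $\ell\le\ell_*$, declare each of the $D$ units to be a \emph{copy} of a unit of $g^*$. Give each address or storage unit one copy. Share the remaining units evenly, so that each ordinary unit has at least $D/(4M^2)$ copies. In later layers, give each unit of $g^*$ one copy and leave the other units \emph{free}. Each input coordinate is its own single copy.

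For tolerances $\epsilon_\ell\le1/D$, let $\Theta_0$ be the event on which the following hold.
\begin{enumerate}
\item[(a)] The bias of every copy in layer $\ell$ is within $\epsilon_\ell$ of the corresponding bias of $g^*$.
\item[(b)] For every unit in a layer $\ell\le\ell_*$ and every unit $j$ in layer $\ell-1$ of $g^*$, the \emph{sum} of the incoming weights from the copies of $j$ is within $\epsilon_\ell$ of the corresponding weight of $g^*$. Each weight in this sum is within $D$ of their average.
\item[(c)] For every copy in a layer $\ell>\ell_*$, \emph{each} incoming weight is within $\epsilon_\ell$ of a target. The target is the weight of $g^*$ on one designated copy of each preceding unit, and zero elsewhere. The biases and incoming weights of free units are bounded by $D$.
\end{enumerate}
On $\Theta_0$ all parameters are bounded by $2D$. Let $e_\ell$ be the largest difference on $\cX$ between a copy in layer $\ell$ and its original, so that $e_0=0$. For $\ell\le\ell_*$, conditions (a), (b) and (P1) give
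\[
e_\ell\le CD^2(e_{\ell-1}+\epsilon_\ell).
\]
If $e_{\ell_*}\le1$, then all later activations, including the free ones, are at most $D^C$ by (P2). Condition (c) then gives $e_\ell\le D^C(e_{\ell-1}+\epsilon_\ell)$ for $\ell>\ell_*$.

Let $D^{C_2}$ bound the factors in both recursions, and choose $C_3\ge1$ with $D^{-C_3}\le\varepsilon$. Set
\[
\epsilon_\ell=D^{-C_3}(2D^{C_2})^{-(L+2-\ell)} .
\]
Induction gives $e_\ell\le\epsilon_{\ell+1}$ for all $\ell\le L+1$, so $|g_\theta-g^*|\le\varepsilon$ on $\cX$. By (P1), Lemma \ref{lem:besov} and the bound on the design density, $\|f_\theta-[f]_F\|_X\le C\varepsilon$ on $\Theta_0$.

\emph{Step 6: the probability of $\Theta_0$.} The constrained biases, sums and weights are independent centered Gaussian variables, each of variance $v\le D$. Such a variable is within $\epsilon$ of $t$ with probability at least
\[
2\epsilon(2\pi v)^{-1/2}\exp\{-(t^2+\epsilon^2)/v\}.
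\]
The deviations from the average in (b) are independent of the sum, and satisfy their bound with probability at least $1/2$. The bounds on all free units together hold with probability at least $1/2$, independently of the rest. Thus
\begin{equation}\label{eq:cost}
-\log\Pi(\Theta_0)\le C\sum\log(D/\epsilon_\ell)+\sum(t^2+\epsilon_\ell^2)/v,
\end{equation}
where both sums run over the constraints with a tolerance.

Consider the first sum. There are $Dk$ constraints on weights leaving address units. Each contributes $O(\log D)$ by (P2), so by \eqref{eq:k} they total at most $CN+CDM\log D$. Every layer has at most $3DM^2$ other constraints, each contributing $O(L\log D)$. The first sum is therefore at most $CN+CL^2DM^2\log D$.

For the second sum we use (P3) in each layer.
\begin{itemize}
\item Biases and first-layer weights have $v=1$, and contribute at most $CDM^{10}$.
\item For $2\le\ell\le\ell_*$ there are at most $DM^2$ sums over copies of ordinary units. Each has $v\ge\tau^2D/(4M^2)$, so they contribute at most $8M^{14}\tau^{-2}$.
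\item For $\ell>\ell_*$ there are at most $M^4$ weights from designated copies of ordinary units. They contribute at most $2M^{14}\tau^{-2}$.
\item The remaining constraints number at most $D^2$, and have $|t|\le M^5/D$ and $v=\tau^2$. They contribute at most $2M^{10}\tau^{-2}$.
\end{itemize}
Since $M^{14}=D^\gamma$, the right side of \eqref{eq:cost} is at most $CN+CL^2D^\gamma(D+\tau^{-2})$.\qed

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:cla}]
For $D<D_0$ the claims are trivial, since $\cE$ is bounded and $\psi_n$ is bounded below. Otherwise apply Proposition \ref{prop:mass} with
\[
N=\min\{\max(N_n,D),\ D^2\log D\}.
\]
Then $N^{-2\beta/d}+N/n\le C\psi_n$. For each $f\in\cB$ we obtain a set $\Theta_0$ with $-\log\Pi(\Theta_0)\le Cn\psi_n$, on which
\[
\|f_\theta-f_0\|_X^2\le\tfrac65\|[f]_F-f_0\|_X^2+6\|f_\theta-[f]_F\|_X^2\le\tfrac65\|f-f_0\|_X^2+C\psi_n .
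\]
In regression, choose $f$ attaining the infimum to within $\psi_n$, and apply Lemma \ref{lem:pac}. In classification, take $f=f_0$ and use \eqref{eq:logit} before applying the lemma.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
In case (i), $D^2\log D\gtrsim N_n$ and $D\lesssim N_n$, so $\psi_n\lesssim N_n/n$. Case (ii) falls under (i) for some $\gamma>0$ and all large $n$. In case (iii), take $\gamma=1/2$ and place $\Theta_0$ in the component $L=L_0$, $D=\lceil\sqrt{N_n}\rceil$. The mixture weight adds only $O(\sqrt{N_n})$ to $-\log\Pi(\Theta_0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cla}]
We use the comparison argument of \cite{AT}. Where $f_\theta$ and $f_0$ give different labels, $|\eta-\frac12|\le|f_\theta-f_0|/4$. Splitting according to whether $|\eta-\frac12|\le h$ gives
\[
R_{0/1}(\theta)-R^*_{0/1}\le2C_{\rm mg}h^2+\|f_\theta-f_0\|_X^2/(8h).
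\]
Optimizing in $h$ and using \eqref{eq:logit} bounds this by $C\cE(\theta)^{2/3}$. Apply Jensen's inequality and Theorem \ref{thm:cla}.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:width}]
We compare prior masses, as in \cite{Castillo}. Let $\mathcal G$ be the event that $W_1,b_1,\dots,b_L$ have Euclidean norm at most $2\sqrt D$ and $W_2,\dots,W_L$ have operator norm at most $3$. Gaussian concentration gives $\Pi(\mathcal G^c)\le2Le^{-D/2}$. On $\mathcal G$, the map $x\mapsto x^{(L)}$ has Euclidean norm and Lipschitz constant at most $C\sqrt D$.

Condition on hidden parameters in $\mathcal G$. Then $g_\theta$ is a centered Gaussian process, and $g_\theta(x)$ and $g_\theta'(x)$ have variance at most $C$, the latter for almost every $x$. Jensen's inequality gives
\begin{equation}\label{eq:h1}
\E\exp(c\|g_\theta'\|_2^2)\le2 .
\end{equation}
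Also $\|g_\theta\|_2\le\max_{1\le i\le m}|g_\theta(i/m)|+\|g_\theta'\|_2/m$. Take $m=\lceil C/\epsilon\rceil$. By \eqref{eq:h1}, the last term is at most $\epsilon/2$ with probability at least $1/2$. Each event $|g_\theta(i/m)|\le\epsilon/2$ has probability at least $c\epsilon$. Symmetric convex sets are positively correlated under a centered Gaussian measure \cite{Royen}. Hence, for small $\epsilon$, the set $\Theta_0=\{\|f_\theta\|_2\le\epsilon\}$ satisfies
\[
-\log\Pi(\Theta_0)\le C\epsilon^{-1}\log(1/\epsilon).
\]

Now take $k=\lceil A\sqrt n\rceil$, $\epsilon^2=a\min(D/n,n^{-\beta})$ and $f_0(x)=\sqrt2\,\epsilon\cos(2\pi kx)$. Its Besov norm is at most $C\epsilon k^\beta$, so $f_0\in\cB_F$ if $a$ is small in terms of $A$. Since $\epsilon^2\ge an^{-1/2}$, we have $-\log\Pi(\Theta_0)=o(n\epsilon^2)$. On $\Theta_0$ we have $\cE\le4\epsilon^2$.

Let $\Theta_1=\{\|f_\theta-f_0\|_2\le\epsilon/2\}$. On this set $\int f_\theta(x)\sqrt2\cos(2\pi kx)\,dx\ge\epsilon/2$. Integration by parts gives $\|g_\theta'\|_2\ge\|f_\theta'\|_2\ge\pi k\epsilon$. By \eqref{eq:h1},
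\[
\Pi(\Theta_1)\le2Le^{-n\epsilon^2/(2a)}+2e^{-cA^2n\epsilon^2}.
\]
By \eqref{eq:mgf}, $\E\int_{\Theta_1}e^{-tS_\theta}d\Pi\le\Pi(\Theta_1)$. Apply Markov's inequality to this integral and to $V_2$ in \eqref{eq:evid}. With probability at least $1/2$,
\[
\hat\rho_\lambda(\Theta_1)\le16e^{5\lambda\epsilon^2}\Pi(\Theta_1)/\Pi(\Theta_0).
\]
Choose $A$ large and then $a$ small. The right side then tends to zero, uniformly in $D\ge\sqrt n$. The expected excess risk is therefore at least $\epsilon^2/16$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:holder}]
Let $\mathcal K$ be the symmetric Cantor set with ratio $\rho=2^{-1/\alpha}$. Let $\phi$ be its Cantor function, extended by constants outside $[0,1]$. It is $\alpha$-H\"older and locally constant off $\mathcal K$.

Cut any interval $I$ into $m$ equal pieces. The set $\mathcal K\cap I$ is covered by at most $2+1/\rho$ construction intervals of length at most $|I|$. Each of these splits into at most $2m^\alpha$ construction intervals of length at most $|I|/m$. Hence $\mathcal K$ meets at most $C_\alpha m^\alpha$ of the pieces.

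Fix $x_2,\dots,x_d$ and cut the range of $x_1$ into $m=\lceil(2C_\alpha D)^{1/(1-\alpha)}\rceil$ equal pieces. Each first-layer unit is constant on all but $C_\alpha m^\alpha$ of them. So $f_\theta$ is constant on at least $m/2$ pieces. Each such piece contributes at least $c_0^2/(12m^3)$ to the squared error. Integrating over the other coordinates gives $\|f_\theta-f_0\|_2^2\ge c_0^2/(24m^2)$.
\end{proof}

\end{document}
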